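# A Short Proof of the Precise Asymptotics of Variance-Aware UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Han, Lv, Xu and Zhou [1] showed that, outside one critical regime, the arm-pulling numbers of the two-armed UCB-V algorithm are asymptotically equal to the solution of a deterministic equation. We give a short, self-contained proof of their theorem. It uses a fourth-moment estimate, one comparison of the two indices at a single round, and three elementary inequalities for the deterministic solution. It needs no law of the iterated logarithm, no preliminary lower bounds on the pull counts, and no perturbation analysis of the fixed-point equation. A few more lines give a convergence rate and the sufficiency half of the sharp stability criterion that the same authors obtained later [2]. The same comparison also yields the refined regret bound of [1], with its lower-order term corrected.

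## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, the number of samples drawn from each arm depends on the data. An arm is called *stable* if this number, divided by a deterministic sequence tending to infinity, converges to one in probability. Stability is a standard route to Gaussian inference from adaptively collected data [8], and it is known to hold for the canonical UCB algorithm [4, 5, 6].

We consider two arms with rewards in $[0,1]$, means $\mu_a$, variances $\sigma_a^2$, and gap $\Delta\equiv\mu_1-\mu_2\ge0$. The reward distributions may depend on the horizon $T$. As usual [10], the $i$th pull of arm $a$ reveals the $i$th term of an i.i.d. sequence $X_{a,1},X_{a,2},\dots$. Let $\bar X_a(n)$ and $\widehat\sigma_a^2(n)$ be the empirical mean and variance (with divisor $n$) of its first $n$ terms. Let $n_{a,T}$ be the number of pulls of arm $a$ in $T$ rounds, and let $\mathrm{Reg}(T)\equiv\Delta n_{2,T}$. The version of UCB-V [3] studied in [1] is the following.

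---

**Algorithm 1** UCB-V with horizon $T$ and exploration coefficient $\rho$

1. Set $L\equiv\rho\log T$ and pull each arm once.
2. In each remaining round, pull an arm of largest index, breaking ties arbitrarily. The index of arm $a$ after $n$ pulls is

$$U_a(n)\equiv\bar X_a(n)+\widehat B_a(n),\qquad \widehat B_a(n)\equiv\Big(\widehat\sigma_a(n)\sqrt{L/n}\Big)\vee\frac Ln .$$

---

The main theorem of [1], their Theorem 1, says that both arms are stable under a condition that excludes one critical regime. Two features make this harder than for the canonical UCB. The bonus is random, with a variance parameter that may vanish. Also, the optimal arm may receive only $o(T)$ pulls. The proof in [1] shows that the counts nearly solve a fixed-point equation and then studies perturbations of that equation. It rests on eight auxiliary statements, listed in Table 1.

| Task | Proof in [1] | This paper |
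|---|---|---|
| Control the noise | Bernstein-type law of the iterated logarithm and its consequences (Lemmas 2, 8; Proposition 7) | Fourth moment and Doob's inequality (Lemma 1) |
| Use the UCB rule | Two last-pull comparisons, inversion estimates, lower bounds on the counts (Propositions 4–6; Lemma 3) | One last-pull comparison (Proposition 1) |
| Use the hypothesis | Perturbation analysis with nested cases (Lemma 1) | Three inequalities at the unperturbed solution (Lemma 2) |

Table 1: The two proofs of the stability theorem.

### 1.1 Our Contributions

**A short proof of stability.** We prove [1, Theorem 1] with no additional assumption (Theorem 1 below). We look only at the last pull of whichever arm exceeds its predicted count. This one round determines both bonuses up to a small fraction of the larger one, which belongs to arm 2. Hence arm 2 is always stable. Arm 1 is stable for the same reason if its bonus is comparable to that of arm 2. It is also stable if its predicted count is at least comparable to that of arm 2, because the counts sum to $T$. Both alternatives can fail only in the excluded regime.

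**A rate and the sharp sufficient condition.** Applying the moment estimate once more gives a finite-sample bound for every instance (Theorem 2). It implies stability under a weaker condition, which was shown in [2] to be necessary and sufficient.

**Refined regret.** The comparison at the last pull of arm 2 gives the variance-dependent regret bound (Theorem 3).

**Notation.** We write $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$, and $\|Z\|_4=(\mathbb EZ^4)^{1/4}$. The letter $C$ denotes a universal constant. Limits are taken as $T\to\infty$ with $\rho>0$ fixed, and dependence on $T$ is often suppressed. We assume $T\ge3$ and $L\ge1$ throughout.

## 2 Pathwise bounds for arm-pulling numbers

**Additional notations.** Define the population bonus, for real $n>0$, and the index error, for integers $n\ge1$, by

$$B_a(n)\equiv\Big(\sigma_a\sqrt{L/n}\Big)\vee\frac Ln,\qquad e_a(n)\equiv U_a(n)-\mu_a-B_a(n).$$

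The function $B_a$ decreases strictly and continuously from $\infty$ to $0$, and

$$nB_a(n)^2=(\sigma_a^2L)\vee(L^2/n)\quad\text{is nonincreasing in }n. \tag{1}$$

The difference $B_1(n)-B_2(T-n)$ decreases strictly from $+\infty$ to $-\infty$ on $(0,T)$. So there is a unique pair of positive reals with

$$n_{1,T}^\star+n_{2,T}^\star=T,\qquad \mu_1+B_1(n_{1,T}^\star)=\mu_2+B_2(n_{2,T}^\star). \tag{2}$$

These are the predicted counts of [1]. Indeed, in the notation of that paper, $B_a(n)=L\varphi(n;\overline\sigma_a)$ and $B_a^{-1}(Lz)=(\overline\sigma_a^2\vee z)/z^2$. Their equation (6) therefore reads $n_{1,T}^\star+B_2^{-1}(B_1(n_{1,T}^\star)+\Delta)=T$, and they define $n_{2,T}^\star$ as the second summand.

Write $b_a\equiv B_a(n_{a,T}^\star)$, so that $b_2=b_1+\Delta\ge b_1$, and set

$$p\equiv\frac{b_1}{b_2},\qquad q\equiv\frac{n_{1,T}^\star}{n_{2,T}^\star},\qquad \kappa_1\equiv p\vee(q\wedge1),\qquad \kappa_2\equiv1 .$$

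### 2.1 The index error

The following lemma is the only probabilistic input to the stability results.

**Lemma 1.** *For each arm $a$ and every real $m>0$,*

$$\Big\|\max_{m/16\le n\le m}\frac{|e_a(n)|}{B_a(n)}\Big\|_4\le\frac{96}{\sqrt L},$$

*where $n$ ranges over integers and an empty maximum is zero.*

The proof is in Appendix B.1. Each window contributes $O(1/\log^2T)$ to the fourth moment, and $O(\log T)$ windows cover $[1,T]$. This is why no exponential inequality is needed.

### 2.2 From index errors to arm-pulling numbers

Let the random variable $\varepsilon$ be the smallest nonnegative number such that

$$|e_a(n)|\le\varepsilon b_a+\tfrac12|B_a(n)-b_a|\qquad\text{for all }a\in[2],\ n\in[T]. \tag{3}$$

**Proposition 1.** *For each arm $a$, on every sample path with $\varepsilon\le\kappa_a/8$,*

$$|n_{a,T}-n_{a,T}^\star|\le1+\frac{24\,\varepsilon}{\kappa_a}\,n_{a,T}^\star .$$

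The proof is in Appendix B.2.

## 3 Asymptotic characterization of arm-pulling numbers

### 3.1 Locating the critical regime

It remains to find out when $\kappa_1$ can be small. For $\sigma_2>0$ we use the parameters introduced in [2]:

$$r\equiv\frac{\Delta}{\sigma_2\sqrt{L/T}},\qquad \beta\equiv\frac{\sigma_1}{\sigma_2},\qquad \gamma\equiv\frac{\sqrt{L/T}}{\sigma_2},\qquad \mathfrak d_T\equiv|1-r|\vee\beta^{2/3}\vee\gamma^{1/2}.$$

For $\sigma_2=0$ we set $\mathfrak d_T\equiv\infty$.

**Lemma 2.** *For every instance, $\kappa_1\ge1\wedge\mathfrak d_T$.*

The proof is in Appendix C.1.

### 3.2 Asymptotic stability

**Theorem 1** ([1, Theorem 1]). *Suppose that*

$$\limsup_{T\to\infty}\left\{\Big|\frac{\sigma_2^2L}{T\Delta^2}-1\Big|^{-1}\wedge\frac{\sigma_2}{\sigma_1\vee\sqrt{L/T}}\right\}<\infty. \tag{4}$$

*Then under Algorithm 1, for both arms, $n_{a,T}^\star\to\infty$ and $n_{a,T}/n_{a,T}^\star\xrightarrow{p}1$.*

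The proof is in Appendix C.2. Condition (4) is condition (5) of [1] after substituting $\overline\sigma_a=\sigma_a/\sqrt L$ and $\overline\Delta_2=\Delta/L$. We read $1/0$ as $\infty$, and we take the expression in braces to be zero when $\Delta=0$ or $\sigma_2=0$. Counting only the pulls before round $T$ changes $n_{a,T}$ by at most one and does not affect the statement.

The same three ingredients give a quantitative version.

**Theorem 2.** *For every instance, each arm $a$, and every $\delta\in(0,1]$,*

$$\mathbb P\big(|n_{a,T}-n_{a,T}^\star|>1+\delta n_{a,T}^\star\big)\le\frac C{L^2}\Big(\frac1{(\delta\kappa_a)^4}+\log T\Big).$$

*In particular, $n_{2,T}/n_{2,T}^\star\xrightarrow{p}1$ always, and $n_{1,T}/n_{1,T}^\star\xrightarrow{p}1$ whenever $\sqrt L\,\mathfrak d_T\to\infty$.*

The proof is in Appendix C.3. The two convergence statements were first obtained in [2]. That paper also proves that arm 1 is unstable when $\sqrt L\,\mathfrak d_T\not\to\infty$. We neither use nor reprove this converse.

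## 4 Refined regret

**Theorem 3.** *If $\rho\ge304$, then with probability at least $1-8/T^3$,*

$$\mathrm{Reg}(T)\le\frac32\Big(\sigma_2\wedge\frac{3\sigma_2^2}{\sigma_1}\Big)\sqrt{LT}+\frac32L+1,$$

*where the minimum is read as $\sigma_2$ if $\sigma_1=0$.*

The proof is in Appendix D. The leading term is that of [1, Theorem 2], with smaller constants.

**Remark 1.** The additive term printed in [1, Theorem 2] is $\sqrt L$, but a term of order $L$ is necessary. Let arm 1 be Bernoulli$(1/2)$ and let arm 2 always pay $0$. Then (4) holds, $b_2\to1/2$, and $n_{2,T}^\star=L/b_2$. Theorem 1 gives $\mathrm{Reg}(T)/L\xrightarrow{p}1$, although the leading term of the bound is zero.

**Conclusion.** The stability of two-armed UCB-V follows from a fourth moment, one use of the decision rule, and the constraint that the counts sum to $T$. The argument uses two arms in an essential way, since their deviations from the predicted counts are equal and opposite. We have not treated the $K$-armed extension, the unstable instance, or the regret lower bounds of [1].

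## A Additional related works

**Variance-aware decision making.** The closest works are [1] and its revision [2]. From [2] we take the form (2) of the deterministic equation and the parameters $r,\beta,\gamma,\mathfrak d_T$. That paper also combines uniform control of the index error with finer control near the predicted counts, as we do for Theorem 2.

Our comparison with [2] is based on the account of its proofs in its main text. There the sharp criterion is reached through a localization of the counts, two-sided estimates of the index separation near $n_{1,T}^\star$, and local estimates of the mean and bonus errors. For sufficiency, Proposition 1 and Lemma 2 make the localization and the separation estimates unnecessary, and Lemma 1 supplies both the uniform and the local control.

**Asymptotic behavior analysis in multi-armed bandits.** Comparing indices at the last pull of an arm is the method of [5], adopted in [1]. Describing the limit by equal population indices is the viewpoint of [6, 7]. The general index framework of [9] takes the same viewpoint but does not include UCB-V. Our $\kappa_1$ plays the role of the sensitivity constant $D_*$ in [6].

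**Maximal inequalities.** Fourth-moment bounds and maximal inequalities on geometric blocks are classical tools for strong laws. We claim no novelty for them.

## B Proofs for Section 2

### B.1 Proof of Lemma 1

We use Doob's inequality [11]: a martingale $(M_n)_{n\le k}$ satisfies $\|\max_{n\le k}|M_n|\|_4\le\frac43\|M_k\|_4$.

Drop the arm subscript. Put $Y_i=X_i-\mu$, $S_n=\sum_{i\le n}Y_i$, and $S_n'=\sum_{i\le n}(Y_i^2-\sigma^2)$. Both sums have i.i.d. centered terms that are bounded by $1$ in absolute value and have variance at most $\sigma^2$.

We have $B(n)^2=\frac Ln(\sigma^2\vee\frac Ln)$, and likewise for $\widehat B(n)^2$ with $\widehat\sigma^2(n)$. Since $B(n)\ge L/n$,

$$|\widehat B(n)-B(n)|=\frac{|\widehat B(n)^2-B(n)^2|}{\widehat B(n)+B(n)}\le|\widehat\sigma^2(n)-\sigma^2|=\Big|\frac{S_n'}n-\Big(\frac{S_n}n\Big)^2\Big| .$$

As $|S_n/n|\le1$, it follows that

$$\frac{|e(n)|}{B(n)}\le\frac{2|S_n|+|S_n'|}{nB(n)}. \tag{5}$$

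Let $v=(m\sigma^2)\vee L=(mB(m))^2/L$, so that $v\ge1$. For $M=S$ or $M=S'$, expanding the fourth power gives

$$\mathbb EM_{\lfloor m\rfloor}^4\le m\sigma^2+3m^2\sigma^4\le4v^2 .$$

By Doob's inequality, $\|\max_{n\le m}|M_n|\|_4\le2\sqrt v=2mB(m)/\sqrt L$. For $m/16\le n\le m$, the denominator on the right of (5) is at least $mB(m)/16$. The lemma follows with constant $3\cdot2\cdot16=96$. $\square$

### B.2 Proof of Proposition 1

The deviations $n_{1,T}-n_{1,T}^\star$ and $n_{2,T}-n_{2,T}^\star$ sum to zero, and we may assume that they exceed $1$ in absolute value. Name the arms $i$ and $j$ so that

$$m_i\equiv n_{i,T}-1>n_{i,T}^\star,\qquad m_j\equiv n_{j,T}<n_{j,T}^\star .$$

Since $m_i\ge1$, the last pull of arm $i$ was chosen by the index rule. Thus $U_i(m_i)\ge U_j(k)$ for some $1\le k\le m_j$. Subtract the common value $\mu_i+b_i=\mu_j+b_j$ and apply (3). Both brackets below are positive, so

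$$D\equiv[b_i-B_i(m_i)]+[B_j(k)-b_j]\le e_i(m_i)-e_j(k)\le\varepsilon(b_1+b_2)+\frac D2 .$$

Hence $D\le4\varepsilon b_2$. Since $b_j\le B_j(m_j)\le B_j(k)$, the ratios $z_a\equiv B_a(m_a)/b_a$ satisfy

$$|z_a-1|\le4\varepsilon b_2/b_a\qquad\text{for both arms } a.$$

By (1), $m_a/n_{a,T}^\star$ lies between $1$ and $z_a^{-2}$. Also $|z^{-2}-1|\le6|z-1|$ for $z\ge1/2$. Therefore

$$|n_{a,T}-n_{a,T}^\star|\le1+24\,\varepsilon\,\frac{b_2}{b_a}\,n_{a,T}^\star\qquad\text{whenever }\varepsilon\le\frac{b_a}{8b_2}.$$

This is the claim for arm 2, and for arm 1 when $\kappa_1=p$. Otherwise $\kappa_1=q\wedge1$. Then $\varepsilon\le\kappa_1/8\le1/8$, so the bound for arm 2 applies and gives

$$|n_{1,T}-n_{1,T}^\star|=|n_{2,T}-n_{2,T}^\star|\le1+24\,\varepsilon\, n_{2,T}^\star\le1+\frac{24\,\varepsilon}{\kappa_1}\,n_{1,T}^\star.\qquad\square$$

## C Proofs for Section 3

### C.1 Proof of Lemma 2

If $q\ge1$, then $\kappa_1=1$. Suppose $q<1$, so that $\kappa_1=p\vee q$. Then $b_2\ge b_1\ge L/n_{1,T}^\star>L/n_{2,T}^\star$. This forces $b_2=\sigma_2\sqrt{L/n_{2,T}^\star}$, and in particular $\sigma_2>0$.

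Substitute $\sigma_2=b_2\sqrt{n_{2,T}^\star/L}$ into the definitions of $r,\beta,\gamma$. Using $\Delta=b_2-b_1$, $\sigma_1\le b_1\sqrt{n_{1,T}^\star/L}$, and $L\le b_1n_{1,T}^\star$ in turn, we get

$$r=(1-p)\sqrt{1+q}\in[1-p,\,1+q],\qquad \beta\le p\sqrt q,\qquad \gamma=\frac{L}{b_2\sqrt{Tn_{2,T}^\star}}\le pq .$$

Thus each of $|1-r|$, $\beta^{2/3}$ and $\gamma^{1/2}$ is at most $p\vee q$. $\square$

### C.2 Proof of Theorem 1

Some arm has $n_{a,T}^\star\ge T/2$, so $b_1\le\max_aB_a(T/2)\to0$ and $b_2\le1+o(1)$. Hence $n_{a,T}^\star\ge L/b_2\to\infty$ for both arms.

Let $\eta\equiv\max_{a\in[2],\,n\in[T]}|e_a(n)|/B_a(n)$. Summing the fourth powers in Lemma 1 over both arms and over $m=16,16^2,\dots,16^{\lceil\log_{16}T\rceil}$ gives

$$\mathbb E\eta^4\le\frac{C\log T}{L^2}\to0. \tag{6}$$

Since $|e_a(n)|\le\eta b_a+\eta|B_a(n)-b_a|$, we have $\varepsilon\le\eta$ whenever $\eta\le1/2$. Thus $\varepsilon\xrightarrow{p}0$.

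If $\mathfrak d_T\to0$ along a subsequence, then the expression in braces in (4), which equals $|r^{-2}-1|^{-1}\wedge(\beta\vee\gamma)^{-1}$, tends to infinity along it. So (4) and Lemma 2 give $\liminf_T\kappa_1>0$. Proposition 1 now yields $n_{a,T}/n_{a,T}^\star\xrightarrow{p}1$ for both arms. $\square$

### C.3 Proof of Theorem 2

Let $t=\delta\kappa_a/24$. Suppose that $\eta\le1/4$, and that for both arms $j$ we have $|e_j(n)|\le tB_j(n)$ on the window $n_{j,T}^\star/4\le n\le4n_{j,T}^\star$. By (6), Lemma 1 and Markov's inequality, this fails with probability at most $C(t^{-4}+\log T)/L^2$.

Inside the window, $|e_j(n)|\le tb_j+t|B_j(n)-b_j|$. For $n\in[T]$ outside it, (1) gives $B_j(n)\ge2b_j$ or $B_j(n)\le b_j/2$. In either case $|e_j(n)|\le B_j(n)/4\le|B_j(n)-b_j|/2$.

Hence $\varepsilon\le t$, and Proposition 1 gives the stated bound. The convergence statements follow from Lemma 2 and from $n_{a,T}^\star\to\infty$, which was proved without (4). $\square$

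## D Proofs for Section 4

*Proof of Theorem 3.* We use Bernstein's inequality [12]. If $M$ is a sum of $n$ independent centered variables, each bounded by $1$ in absolute value and of variance at most $\sigma^2$, then

$$\mathbb P(|M|\ge t)\le2\exp\Big(-\frac{t^2}{2n\sigma^2+2t/3}\Big),\qquad t>0.$$

Apply it to the two sums in (5) with $t=nB_a(n)/6$. Since $n\sigma_a^2\le36t^2/L$ and $t\le6t^2/L$, each probability is at most $2e^{-L/76}\le2T^{-4}$. By a union bound, with probability at least $1-8/T^3$ we have $|e_a(n)|\le B_a(n)/2$ for all $a\in[2]$ and $n\in[T]$. We work on this event.

Let $m=n_{2,T}-1$. If $m=0$, then $\mathrm{Reg}(T)\le1$. Otherwise, at the last pull of arm 2 we have $U_2(m)\ge U_1(k)$ for some $k\in[T]$, and so

$$\tfrac32B_2(m)\ge\Delta+\tfrac12B_1(T).$$

This gives both $\mathrm{Reg}(T)\le1+\frac32mB_2(m)$ and $B_2(m)\ge\frac13\sigma_1\sqrt{L/T}$. Finally, either $mB_2(m)=L$, or

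$$mB_2(m)=\sigma_2\sqrt{Lm}=\frac{\sigma_2^2L}{B_2(m)}\le\Big(\sigma_2\wedge\frac{3\sigma_2^2}{\sigma_1}\Big)\sqrt{LT}.\qquad\square$$
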